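# Nonlinear Optimal Guidance for Fixed-Time Impact: A Sharp Optimality Test at Varying Speed, and Exact Interception by Small Networks at Constant Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies minimum-effort interception of a stationary target at a prescribed time, with unconstrained lateral acceleration. For planar motion with constant speed and quadratic effort, Wang, Chen, Wang and Li showed that an extremal is not optimal if its velocity becomes collinear with the line of sight at an intermediate time. We prove that this test characterizes global optimality, with uniqueness up to symmetry, in every dimension and for every prescribed speed profile and time weight bounded between positive constants. The penalty is assumed regular and convex in the squared acceleration. The last condition is sharp: for every regular penalty that violates it, the test fails for some speed profile. For planar motion with constant speed and quadratic effort, we then remove the singularities of the optimal feedback by an explicit normalization. It follows that there is a network with $O(\log^4(1/\delta))$ neurons which, under exact and continuous state feedback, gives zero miss distance, zero impact-time error and at most $1+\delta$ times the optimal effort from every strictly feasible initial state.

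## 1 Introduction

A salvo attack requires each interceptor to arrive at an assigned time, which Proportional Navigation (PN) cannot guarantee. The impact time can be controlled by adding a bias to PN [2], or by shaping the look angle, also at varying speed [3]. Such laws are not designed to minimize effort under the nonlinear kinematics. Merkulov, Weiss and Shima [4] minimized effort under a quadratic approximation of the kinematics.

Wang, Chen, Wang and Li [1] treated the exact planar kinematics at constant speed. They proved that an optimal velocity is never collinear with the Line Of Sight (LOS) at an intermediate time. Their main result, Lemmas 4 and 5 of [1], identifies the optimal trajectories with a two-parameter family of extremals stopped by this test. However, the proof of their Lemma 5 assumes that these extremals are optimal. Later work on impact angles [5] and moving targets [6] adds sufficient conditions for local optimality. Work on field-of-view limits [7] states the converse direction for extremals only.

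Geometrically, the problem concerns an elastic rod with one clamped end and one pinned end [8], and a varying speed makes the rod nonuniform. For uniform rods, global results are known when both ends are clamped [9, 10] or both are pinned [11]. They use explicit elliptic-function solutions, which a general nonuniform rod does not have. For nonuniform rods, Maddocks [12] studied stability, and Hornung, Rumpf and Simon [13] proved a uniqueness result for a cantilever with prescribed load.

The second step in [1] is to replace the optimal feedback by a neural network, appealing to the universal approximation theorem. That theorem does not apply on the whole feasible set, because the feedback is unbounded there. A small command error also does not by itself ensure that the terminal constraint is met. The closed-loop results for learned feedback in [14, 15] concern stabilization rather than arrival at a fixed time.

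This paper strengthens both steps.

- The collinearity test is necessary and sufficient for global optimality, in any dimension and for any prescribed speed and weight bounded between positive constants, if the penalty is regular and convex in the squared acceleration (Theorem 1). Among regular penalties, this is exactly the class for which the test works at all speed profiles (Theorem 2).
- In the setting of [1], the optimal feedback is an explicit factor times a Gevrey function on a closed rectangle (Theorem 3). An error of at most $\varepsilon<1/\sqrt8$ in that function, on a flight whose look angle does not change sign, causes no miss and multiplies the effort by at most $(1-8\varepsilon^2)^{-1}$ (Theorem 4). A network of polylogarithmic size therefore serves all strictly feasible states at once (Theorem 5).

The necessity of the test is the reflection argument of [1]. Its use for local minimizers in space follows the cut-and-paste method of Miura and Yoshizawa [16]. Sufficiency comes from a completion of squares, of Weierstrass type, in the squared range.

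Section 2 formulates the problem, and Section 3 characterizes its solutions. Section 4 gives the closed-loop results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

Place the target at the origin of $\mathbb R^n$, $n\ge2$. The position $p$ and unit heading $e$ of the interceptor obey

$$\dot p=V(t)e,\qquad \dot e=a/V(t),\qquad a\perp e .$$

The speed $V$ and a weight $w$ are given measurable functions on $[0,t_f]$, bounded between positive constants. The penalty $f$ is *regular*, meaning that it is even and $C^2$, with $f(0)=0$, $f''>0$ and $f'(a)\to\infty$ as $a\to\infty$. Put $L=\int_0^{t_f}V\,dt$.

**Problem 1.** Given $(p_0,e_0)$ with $|p_0|<L$, the Optimal Control Problem (OCP) is to find a square-integrable $a$ that achieves $p(t_f)=0$ and minimizes
$$J=\int_0^{t_f}w(t)f(|a(t)|)\,dt .$$

We call such data *strictly feasible*. If $|p_0|\ge L$, at most a straight flight is possible. The problem of [1] has $n=2$, $V=w=1$ and $f(a)=a^2/2$. We call it the *standard case*.

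The decisive condition on the penalty is

$$a f''(a)\ge f'(a)\quad\text{for all }a>0. \tag{H}$$

It says that $z\mapsto f(\sqrt z)$ is convex.

We parameterize a trajectory by the remaining path length $s=\int_t^{t_f}V$, and a prime on a function of $s$ denotes $d/ds$. An admissible trajectory is then a unit-speed curve $\gamma\in W^{2,2}(0,L)$ with $\gamma(0)=0$, $\gamma(L)=p_0$ and $\gamma'(L)=-e_0$. Its cost is

$$J=\int_0^LF(s,|\gamma''|)\,ds,\qquad F(s,u)=\frac wV f(V^2u).$$

A curve is *locally optimal* if its cost is finite and minimal among admissible curves close to it in $W^{2,2}$.

Write $T=\gamma'$, $r=|\gamma|$ and $X=\gamma\cdot T$. For a planar curve $\gamma=(x,y)$, also write
$$T=(\cos\theta,\sin\theta),\quad N=(-\sin\theta,\cos\theta),\quad u=\theta',\quad Y=-\gamma\cdot N .$$
Then

$$\gamma=XT-YN,\qquad X'=1-uY,\qquad Y'=uX. \tag{1}$$

We have $(X,Y)=(r\cos\sigma,r\sin\sigma)$, where $\sigma$ is the suitably oriented look angle. Collinearity of the velocity and the LOS means $Y=0$, and we include the case $r=0$.

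## 3 Characterizations of the Optimal Solutions

This section gives the optimality test, the resulting parameterization, and the regularity of the optimal command. The proofs are in Appendix A.

### 3.1 Optimality Conditions

**Lemma 1.** *Every locally optimal curve lies in a plane through the origin. In suitable orthonormal coordinates on that plane,*

$$\theta(0)=0,\qquad F_u(s,u)=m:=\nu x+\mu y\quad\text{a.e.}, \tag{2}$$

*with constants $\mu\in\mathbb R$ and $\nu>0$. Under (H), a globally optimal curve exists.*

A curve from the origin that satisfies (2) with $\nu>0$ is called an *extremal*. Along it, $q:=m/u$ lies between positive constants, where we set $q=F_{uu}(s,0)$ if $u=0$. Also $Y>0$ for small $s>0$.

**Lemma 2.** *Assume (H). Let $\gamma$ be an extremal with $Y>0$ on $(0,L)$, and put $k=u/Y$. Let $\tilde\gamma$ be any unit-speed $W^{2,2}$ curve in $\mathbb R^n$ with $\tilde\gamma(0)=0$, $\tilde r(L)=r(L)$ and $\tilde X(L)=X(L)$. Put $\tilde h=\tilde\gamma-\tilde X\tilde T$. Then*

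$$J(\tilde\gamma)-J(\gamma)\ \ge\ \frac12\int_0^Lq\Big(|\tilde\gamma''+k\tilde h|^2+k^2(\tilde X-X)^2\Big)ds. \tag{3}$$

This inequality leads to the first main result.

**Theorem 1.** *Consider Problem 1 under (H).*

1. *An admissible curve is globally optimal if and only if it is an extremal with $Y>0$ on $(0,L)$.*
2. *The optimal curve is unique up to orthogonal maps fixing $p_0$ and $e_0$. In particular, it is unique if $p_0,e_0$ are linearly independent. If they are dependent and $n=2$, there are exactly two optimal curves.*
3. *If $n\ge3$, every locally optimal curve is globally optimal.*

Condition (H) cannot be weakened.

**Theorem 2.** *Let $f$ be regular and violate (H), and let $w=1$. Then there are a piecewise continuous speed profile, bounded between positive constants, and an extremal with $Y>0$ on $(0,L]$ that is not locally optimal, even in the plane.*

### 3.2 Parameterized System

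Solving (2) for $u$ gives

$$x'=\cos\theta,\quad y'=\sin\theta,\quad \theta'=\frac1{V^2}(f')^{-1}\Big(\frac{\nu x+\mu y}{wV}\Big),\qquad (x,y,\theta)(0)=0. \tag{4}$$

Let $\Omega$ be the set of $(\mu,\nu)$ with $\nu>0$ for which $Y>0$ on $(0,L)$.

**Lemma 3.** *Under (H), the map $(\mu,\nu)\mapsto(X(L),Y(L))$ is a bijection from $\Omega$ onto $\{X^2+Y^2<L^2,\ Y\ge0\}$.*

Thus propagating (4) produces optimal data only, and produces each state exactly once. The propagation must stop at the first positive zero of $Y$, whether the look angle there is $0$ or $\pi$.

### 3.3 Optimal Control Command

In this subsection and in Section 4 we consider the standard case, where $s$ is the time-to-go and $u$ is the command. By mirror symmetry it suffices to treat $Y\ge0$.

For $r<s$ and $Y\ge0$, Lemma 3 with $L=s$ selects one extremal. Let $W(X,Y,s)$ be its cost and $C(X,Y,s)=u(s)$ its current command. Define

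$$\chi=\arccos\frac Xs,\qquad \zeta=\frac{Y}{\sqrt{s^2-X^2}},\qquad M=\frac{2(s-X)^{3/2}}{\sqrt s\,(s^2-r^2)} . \tag{5}$$

By scaling, $W$, $C$ and $M$ are homogeneous of degree $-1$ in $(X,Y,s)$. Hence

$$C=M\,c(\chi,\zeta)$$

for a function $c$ on $(0,\pi)\times[0,1)$.

A smooth function belongs to the Gevrey class $G^2$ if, locally, its derivatives of each order $j$ are bounded by $A^{j+1}(j!)^2$ for some constant $A$. This class contains the analytic functions and is closed under products and composition. A $G^2$ map with nonzero Jacobian has a local inverse in $G^2$ [17].

**Theorem 3.** *In the standard case, $W$ and $C$ are analytic on $\{r<s,\ Y\ge0\}$, up to and including $Y=0$. The function $c$ extends to a $G^2$ function on the closed rectangle $\mathcal R=[0,\pi]\times[0,1]$. Moreover,*
$$c(\chi,1)=\frac1{\sqrt2\cos^2(\chi/4)},$$
*and $c(\chi,0)/\cos\chi$ extends to a continuous, strictly negative function on $[0,\pi]$.*

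In particular, $C$ is unbounded as $\zeta\to1$, even at a fixed time-to-go. A tanh network is bounded, so it cannot approximate $C$ uniformly. The function to approximate is $c$.

## 4 Real-Time Solution for the OCP

The factor $M$ also measures how much command error the closed loop tolerates. This follows from a Hardy-type inequality. The proofs for this section are in Appendix B.

**Lemma 4.** *In the standard case, every admissible trajectory satisfies*
$$\int_0^LM^2\,ds\le8\int_0^Lu^2\,ds,$$
*where $M=0$ if $r=s$. At every state with $r<s$,*
$$(s-X)^2\le2s(s^2-r^2)\,W. \tag{6}$$

Along any flight, $s-r$ is nonincreasing in time. If it reaches zero before $t_f$, we set $u=0$ from then on. Let $J^*$ denote the optimal cost from the initial state.

**Theorem 4.** *In the standard case, let $0\le\varepsilon<1/\sqrt8$. Suppose that a flight starts with $r<t_f$ and that, as long as $r<s$, it satisfies $Y\ge0$ and $|u-C|\le\varepsilon M$ almost everywhere. Then $r=0$ at time $t_f$, and*
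$$J\le\frac{J^*}{1-8\varepsilon^2}.$$

This suggests the following use of a network $\mathcal N$ that approximates $c$.

> **Procedure 1: Closed-loop guidance**
>
> 1. At launch, orient the plane so that $Y\ge0$.
> 2. While $r<s$, compute $\chi,\zeta,M$ from (5) and command $u=M\,\mathcal N(\chi,\zeta)$.
> 3. Once $r=s$, command $u=0$.

**Theorem 5.** *There is a constant $A$ with the following property. For each $\delta\in(0,1/2)$ there is a network $\mathcal N$, with one hidden layer of at most $A\log^4(1/\delta)$ tanh neurons, such that in the standard case, for every $t_f>0$ and every initial state with $r<t_f$:*

1. *Procedure 1 defines a unique trajectory once the orientation is chosen;*
2. *the range is positive for $0<t<t_f$ and zero at $t_f$;*
3. *$J\le(1+\delta)J^*$.*

*The same holds with a polynomial having at most $A\log^4(1/\delta)$ coefficients in place of $\mathcal N$.*

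The theorem asserts that such a network exists. It does not bound its weights or analyze a training algorithm. The proof does give an acceptance criterion for a trained network: it should be close to $c$ in $C^1(\mathcal R)$ and vanish at $(\pi/2,0)$.

## 5 Examples

**Case A: Penalties.** The penalty $(1+a^2)^{b/2}-1$ is regular for $b>1$ and satisfies (H) exactly when $b\ge2$. Within this family, the test is therefore valid for all speed profiles exactly when $b\ge2$. Quadratic effort lies on the threshold.

**Case B: Certifying a solution.** In Case C of [1], the range is about $22.4$ km, the path length is $30$ km, and the initial velocity is not along the LOS. Theorem 1 shows that exactly one extremal for these data passes the test and that it is the global optimum. It remains optimal when out-of-plane maneuvers are allowed.

**Case C: Tolerances.** Under the hypotheses of Theorem 4, a uniform error of $0.035$ in $c$ causes no miss and costs less than $1\%$ in effort, from every strictly feasible state.

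## 6 Conclusions

Among regular penalties, the collinearity test characterizes global optimality for all prescribed speed profiles exactly when the penalty is convex in the squared acceleration. In the standard case, an explicit normalization makes the optimal feedback regular on a compact set. A network of polylogarithmic size then gives exact interception with nearly optimal effort. Acceleration limits, measurement noise, sampling, and speeds that depend on the control are outside the scope of these results.

## Appendix A: Proofs for Section 3

We use the following *correction principle*. For a planar curve that is not straight, the derivative $\varphi\mapsto\int\varphi N\,ds$ of the endpoint map $\theta\mapsto\int T\,ds$ sends $C_c^\infty(0,L)$ onto $\mathbb R^2$. By the implicit function theorem, small endpoint errors can be removed by adding multiples of two fixed smooth functions to $\theta$. In particular, every Lipschitz $\varphi$ with $\varphi(L)=0$ and $\int\varphi N\,ds=0$ is tangent to a smooth family $\theta+t\varphi+O(t^2)$ with unchanged boundary data. The remainder is measured in the Lipschitz norm.

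**Proof of Lemma 1.** Write $\gamma''=\sum v_iN_i$ in an orthonormal normal frame that satisfies $N_i'=-v_iT$ and is fixed at $s=L$. Regard $\gamma(0)$ as a function of $v\in L^2$. For a variation $\delta v$, put $D=\sum\delta v_iN_i$. Variation of constants gives

$$\delta\gamma(0)=\int_0^L\big[(T\cdot\gamma)D-(D\cdot\gamma)T\big]ds .$$

We use bounded variations supported on sets where $v$ is bounded. They are dense in $L^2$, and $J$ is $C^1$ on each finite-dimensional family of them.

Suppose that a vector $\Lambda\ne0$ is orthogonal to all these $\delta\gamma(0)$. Then $(T\cdot\gamma)\Lambda=(T\cdot\Lambda)\gamma$. On the maximal initial interval where $T\cdot\gamma>0$, the curve lies on $\mathbb R\Lambda$, so $T\cdot\gamma=s$ there. The interval therefore extends to $L$, and $|p_0|=L$. This is excluded.

The multiplier rule now gives a vector $\Lambda$ with

$$F_u(s,|\gamma''|)\frac{\gamma''}{|\gamma''|}=(T\cdot\gamma)\Lambda-(T\cdot\Lambda)\gamma ,$$

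where the left side is read as zero if $\gamma''=0$. Since $f$ is regular, this expresses $\gamma''$ as a locally Lipschitz function of $(\gamma,T)$, uniformly in $s$. By uniqueness for this equation, $\gamma$ stays in a plane containing $T(0)$ and $\Lambda$. The $N$-component of the equation is $F_u(s,u)=\Lambda_2x-\Lambda_1y$, which has the form (2). If $\nu=0$, the solution is straight. Hence $\nu\neq0$, and a reflection makes $\nu>0$.

For existence, take a circular arc of length $L$ from $0$ to $p_0$ in a plane containing $e_0$. Approximate its heading in $L^2$ by a smooth function with the required value at $L$, and apply the correction principle. This gives an admissible curve of finite cost. Under (H), $f(a)\ge f''(0)a^2/2$, so a minimizing sequence is bounded in $W^{2,2}$. A weak limit is admissible, and it is optimal because the integrand is convex in $\gamma''$. ∎

We record two properties of extremals.

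**(P1)** *The functions $m$ and $m'$ never vanish together.* Otherwise the tangent line at that point would solve the differential equations in (4) with $m\equiv0$. Uniqueness would then contradict $m'(0)=\nu>0$. In particular, $m$ has finitely many zeros.

**(P2)** *Let $Y(s_0)=0$ and $d=|s-s_0|$. If $X(s_0)\ne0$, then $|Y|\asymp d$ near $s_0$. If $X(s_0)=0$, then $|m|\asymp d$ and $|Y|\asymp d^3$. In both cases $m'(s_0)\ne0$, and $Y$ has the sign of $m'(s_0)(s-s_0)$ near $s_0$.*

Indeed, $\gamma=XT$ at $s_0$, so $m=Xm'$ there, and (P1) gives $m'(s_0)\ne0$. The rest follows by integrating $Y'=mX/q$, using $X\sim s-s_0$ in the second case.

**Proof of Lemma 2.** By (H), $F(s,\sqrt z)$ is convex in $z$, and its slope at $z=u^2$ is $q/2$. Therefore

$$F(s,|\tilde\gamma''|)-F(s,u)\ge\frac q2\big(|\tilde\gamma''|^2-u^2\big). \tag{7}$$

Put $\eta=(\tilde r^2-r^2)/2$, so that $\eta'=\tilde X-X$. Since $\tilde X'=1+\tilde h\cdot\tilde\gamma''$,

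$$|\tilde\gamma''+k\tilde h|^2=|\tilde\gamma''|^2+2k(\tilde X'-1)+k^2(\tilde r^2-\tilde X^2).$$

For $\gamma$ itself, the right side is $u^2-2kuY+k^2Y^2=0$. Subtraction gives

$$|\tilde\gamma''|^2-u^2=|\tilde\gamma''+k\tilde h|^2+k^2\eta'^2-2\big(k\eta''+k^2\eta-k^2X\eta'\big).$$

Write $m=P\cdot\gamma$ with $P=(\nu,\mu)$. Then $m'=P\cdot T$ and $m''=uP\cdot N$, and (1) yields

$$\frac mY=qk,\qquad\Big(\frac{m'}Y\Big)'=-qk^2,\qquad\Big(\frac mY\Big)'=\frac{m'}Y-qk^2X .$$

Consequently, almost everywhere on $(0,L)$,

$$\frac q2\big(|\tilde\gamma''|^2-u^2\big)=\frac q2\Big(|\tilde\gamma''+k\tilde h|^2+k^2\eta'^2\Big)+E',\qquad E=\frac{m'\eta-m\eta'}Y. \tag{8}$$

It remains to show that $E\to0$ at each endpoint $s_0\in\{0,L\}$. We have $\eta(s_0)=\eta'(s_0)=0$, which settles the case $Y(s_0)>0$.

Suppose that $X(s_0)=Y(s_0)=0$. Then $\tilde\gamma(s_0)=0$, and the Cauchy–Schwarz inequality gives
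$$\tilde X(s)-(s-s_0)=-\frac12\int_{s_0}^s|\tilde T(s)-\tilde T(t)|^2dt=o(d^2).$$
The same estimate holds for $X$. Thus $\eta'=o(d^2)$ and $\eta=o(d^3)$, and (P2) gives $E\to0$.

Suppose finally that $Y(s_0)=0\ne X(s_0)$. Then $\tilde h(s_0)=0$, and $|\tilde h'|\le2L|\tilde\gamma''|$. Hence
$$|\tilde X(s)-\tilde X(s_0)-(s-s_0)|\le2L\Big(\int_{s_0}^s|\tilde\gamma''|\Big)^2=o(d).$$
Again the same holds for $X$. Thus $\eta'=o(d)$ and $\eta=o(d^2)$, and (P2) gives $E\to0$.

Integrating (8) and using (7) proves (3). ∎

**Proof of Theorem 1.** Lemma 2 gives sufficiency in part 1. Conversely, an optimal curve is an extremal by Lemma 1. Suppose that $Y(s_0)=0$ with $0<s_0<L$. The tangent line at $s_0$ then passes through the origin. Reflecting $\gamma|_{[0,s_0]}$ in this line gives another optimal planar curve. Along it, $F_u$ equals $-m$ before $s_0$ and $m$ after $s_0$. By Lemma 1 this function must be $C^1$, which contradicts (P1).

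For part 2, let $\gamma$ and $\tilde\gamma$ be optimal. Since $k\ne0$ almost everywhere, (3) gives $\tilde X=X$, and hence $\tilde r=r$. It also shows that both curves solve the linear equation
$$z''=-k(z-Xz')$$
on $(0,L)$, whose coefficients are scalar and locally bounded. At $s=L/2$, the pairs $(\gamma,\gamma')$ and $(\tilde\gamma,\tilde\gamma')$ have the same Gram matrix, so an orthogonal map $O$ carries one to the other. By uniqueness, $\tilde\gamma=O\gamma$, and $O$ fixes $p_0$ and $e_0$. The counts follow because $\gamma$ is planar and not straight.

For part 3, suppose that a locally optimal curve has $Y(s_0)=0$ with $0<s_0<L$. Rotate $\gamma|_{[0,s_0]}$ slightly out of its plane, about the tangent line at $s_0$. The new curve is admissible, is close to $\gamma$, and has the same cost. It is therefore locally optimal too. By (P1) neither of its two pieces is straight, so it is not planar. This contradicts Lemma 1. Hence $Y>0$ on $(0,L)$, and part 1 applies. ∎

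**Proof of Theorem 2.** Choose $a_0>0$ with $\iota:=a_0f''(a_0)/f'(a_0)<1$. Choose $\psi\in(0,\pi/8)$ with $\iota\tan\psi<\psi$.

*A polygon.* Consider a polygon from the origin with three sides. Their headings are $\psi,0,-\psi$, and their horizontal extents are $(d_1,d_2,d_3)=(1,1/b,1-b)$, where $0<b<1$. The sides end at arc lengths $s_1<s_2<s_3=L$ and at heights $y_1=y_2=\tan\psi$ and $y_3=b\tan\psi$. Put
$$(\varphi_1,\varphi_2,\varphi_3,\varphi_4)=\big(1,\,-2b,\,(1-b)^{-1},\,0\big).$$
The side vectors, weighted by $\varphi_1,\varphi_2,\varphi_3$, sum to zero. As $b\to0$,

$$Q_0:=\frac\iota\psi\sum_{i=1}^3y_i(\varphi_{i+1}-\varphi_i)^2-\sum_{i=1}^3d_i\varphi_i^2\ \longrightarrow\ \frac{2\iota\tan\psi}\psi-2<0 .$$

Fix $b$ so that $Q_0<0$.

*An extremal.* For small $\epsilon>0$, let $I_i=[s_i-\epsilon\psi y_i^2,\,s_i]$ and
$$\kappa(s)=\epsilon s+\sum_{i=1}^3\frac{\mathbf 1_{I_i}(s)}{\epsilon y_i^2}.$$
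Let $\gamma$ start at the origin with $\theta(0)=\psi$ and $\theta'=-\kappa$. As $\epsilon\to0$, it converges uniformly to the polygon, and $y>0$ on $(0,L]$ for small $\epsilon$. Its total turning is less than $\pi/2$. Hence $X>0$ on $(0,L]$, and (1) shows that $Y\ne0$ there.

Put $\alpha=\sqrt{\epsilon a_0}\,f'(a_0)$. Define $a(s)>0$ and the speed by
$$a f'(a)^2=\alpha^2y^2\kappa,\qquad V=\sqrt{a/\kappa}.$$
As $s\to0$, both $a/s$ and $\kappa/s$ have positive limits. So, for fixed $\epsilon$, $V$ is piecewise continuous and bounded between positive constants. It becomes a speed profile in time through $t=\int_s^Lds/V$.

With this speed, $F_u(s,\theta')=-Vf'(a)=-\alpha y$. After a reflection and a rotation, $\gamma$ is therefore an extremal with $\nu=\alpha\sin\psi$ and $Y>0$ on $(0,L]$. Moreover, $a\to a_0$ uniformly on each $I_i$.

*A descent direction.* The curve is a critical point of $J+\alpha\int\cos\theta\,ds$ with $\theta(L)$ fixed. The second variation is

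$$Q(\varphi)=\alpha\int_0^L\Big(\frac{af''(a)}{f'(a)}\,\frac y\kappa\,\varphi'^2-\varphi^2\cos\theta\Big)ds .$$

Let $\varphi$ equal $\varphi_i$ on the $i$-th side outside $I_i$, and let it pass affinely from $\varphi_i$ to $\varphi_{i+1}$ on $I_i$. The last two sides are linearly independent. Changing $\varphi_2,\varphi_3$ by $o(1)$ therefore achieves $\int\varphi T\,ds=0$, which is equivalent to $\int\varphi N\,ds=0$.

Now $Q(\varphi)/\alpha\to Q_0<0$ as $\epsilon\to0$. For small $\epsilon$, the correction principle gives admissible curves of cost $J+\frac12t^2Q(\varphi)+o(t^2)<J$. ∎

**Proof of Lemma 3.** An extremal is not straight, so $r(L)<L$. Surjectivity follows from existence and Theorem 1.

Suppose that two points of $\Omega$ have the same image. Applying (3) in both directions shows that they have the same function $X$. They then have the same $r$ and $Y$, and by (1) the same $u$. So the curves and the functions $m$ coincide. Since $x$ and $y$ are linearly independent, the parameters coincide. ∎

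**Proof of Theorem 3.** By scaling, take $L=1$. At $s=1$, put $B=1-X$ and $Z=(1-r^2)/2$. Then

$$c=\frac{CZ}{B^{3/2}},\quad \chi=2\arcsin\sqrt{\frac B2},\quad \zeta=\frac{Y}{\sqrt{B(2-B)}},\quad 1-\zeta^2=\frac{2Z}{B(2-B)}. \tag{9}$$

Let $K$ be $\mathcal R$ with its side $\chi=\pi$ collapsed to a point. Near the side $\chi=0$ we use $(\chi,\zeta)$ as coordinates on $K$. Elsewhere we use $(X,Y)=(\cos\chi,\zeta\sin\chi)$. Let $\Pi:\Omega\to K$ be the map of Lemma 3. The extremals solve

$$\theta''=\nu\cos\theta+\mu\sin\theta,\qquad\theta(0)=\theta'(0)=0 .$$

Every sequence in $\Omega$ has a subsequence of one of the three types below. For each type, we find coordinates in which a further subsequence converges, $c$ and $\Pi$ extend as $G^2$ maps near the limit, and $\Pi$ has nonzero Jacobian.

*Type I: the parameters converge and the limit has $\nu>0$.* The limiting extremal has $Y\ge0$. By (P2), $Y$ has no interior zero, so the limit belongs to $\Omega$. The final state, the cost, $C$ and $c$ are analytic in $(\mu,\nu)$.

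Suppose that $(\delta\mu,\delta\nu)$ lies in the kernel of $d\Pi$. Rotate the neighboring extremals so that $\theta(1)$ stays fixed, and let $\varphi$ be the resulting variation of $\theta$. By (1), $\gamma(1)$ is fixed to first order. Hence
$$\varphi(1)=0,\qquad\varphi'(0)=0,\qquad\int\varphi N\,ds=0 .$$
Linearizing $\theta''=P\cdot T$ gives $\varphi''=(P\cdot N)\varphi+\delta P\cdot T$. Multiplying by $\varphi$ and integrating gives
$$\int_0^1\big(\varphi'^2+(P\cdot N)\varphi^2\big)ds=0 .$$

This integral is the second variation of $J-\int P\cdot N\,ds$. So the admissible family supplied by the correction principle has cost $J+o(t^2)$. By (3) and Fatou's lemma, $\delta X\equiv0$. It follows in turn that $\delta(r^2)=0$, $\delta Y=0$ and, by (1), $\varphi'=\delta u=0$. The unrotated extremal therefore has zero variation, and (2) gives $x\,\delta\nu+y\,\delta\mu\equiv0$. Thus $\delta\mu=\delta\nu=0$.

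The Jacobian is nonzero at every point of $\Omega$. Together with Lemma 3, this shows that $\Pi$ maps the limits of Type I injectively into $(0,\pi)\times[0,1)$, with a local inverse at each of them.

*Type II: the parameters converge and the limit has $\nu=0$.* The function $\psi=\theta/\nu$ is analytic in $(\mu,\nu)$ across $\nu=0$. At $\nu=0$ it solves
$$\psi''=1+\mu\psi,\qquad\psi(0)=\psi'(0)=0 .$$
By (1), $Y(s)/\nu\to\int_0^st\psi'(t)\,dt$. For $\mu=-b^2$, this limit equals $(\sin bs-bs\cos bs)/b^3$. It must be nonnegative on $[0,1]$. Hence $\mu\ge-\omega^2$, where $\omega\in(\pi,3\pi/2)$ is the first positive root of $\tan\omega=\omega$.

At $s=1$,
$$Y=\int\sin(\theta(1)-\theta),\qquad B=\int\big(1-\cos(\theta(1)-\theta)\big),\qquad Z=\frac12\iint\big(1-\cos(\theta(s)-\theta(t))\big).$$
Thus $Y/\nu$, $B/\nu^2$ and $Z/\nu^2$ are analytic. At $\nu=0$, put $\vartheta=\psi-\int_0^1\psi$, which is not identically zero. The three values there are
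$$\vartheta(1),\qquad\tfrac12\big(\vartheta(1)^2+\|\vartheta\|_2^2\big),\qquad\tfrac12\|\vartheta\|_2^2 .$$
By (9), $c$, $\chi$ and $\zeta$ extend analytically from $\nu>0$. With $v=\vartheta/\|\vartheta\|_2$, we have at $\nu=0$
$$\chi=0,\qquad\partial_\nu\chi>0,\qquad\zeta=\frac{v(1)}{\sqrt{1+v(1)^2}}<1 .$$

We claim that $\partial_\mu v(1)\ne0$ for $\mu\ge-\omega^2$. The function $\varphi=\partial_\mu v$ satisfies
$$\varphi''=\mu\varphi+v+\text{const},\qquad\varphi'(0)=0,\qquad\int\varphi=\int v\varphi=0 .$$
If $\varphi(1)=0$, integration by parts gives $\int(\varphi'^2+\mu\varphi^2)=0$.

Under the constraints $\varphi(1)=\int\varphi=0$, the minimum of $\int\varphi'^2/\int\varphi^2$ is $\omega^2$. Indeed, its Euler equation has the solutions $\cos bs-\cos b$ with $\tan b=b$, up to a factor. The minimizers are the multiples of $\cos\omega s-\cos\omega$, and $v$ is such a multiple when $\mu=-\omega^2$. Since $\varphi\perp v$, we obtain $\varphi=0$ for every $\mu\ge-\omega^2$. But then $v$ is constant, a contradiction. This proves the claim.

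So the Jacobian is nonzero, and $\Pi$ maps the limits of Type II injectively into $\{0\}\times[0,1)$.

*Type III: the parameters tend to infinity.* Write $(\mu,\nu)=\lambda^2(\cos\beta,\sin\beta)$ with $0<\beta<\pi$. Rotate the curve by $\beta$, and call its coordinates $(\hat x,\hat y)$ and its heading $\Theta$. Then

$$\Theta''=\lambda^2\sin\Theta,\qquad\Theta(0)=\beta,\qquad\Theta'=\lambda^2\hat y,\qquad Y=\hat x\sin\Theta-\hat y\cos\Theta .$$

This pendulum oscillates between $\beta$ and $2\pi-\beta$. Let $s_*$ be its half-period. The values $Y(s_*)=-\hat x(s_*)\sin\beta$ and $Y(2s_*)=2\hat x(s_*)\sin\beta$ cannot both be positive, so $2s_*\ge1$. The product $\lambda s_*$ depends only on $\beta$ and is bounded when $\beta$ stays away from $0$. Since $\lambda\to\infty$, we conclude that $\beta\to0$.

On $[0,s_*)$, substitute
$$\xi=\tan(\Theta/4)=\tau_0\cosh v,\qquad\tau_0=\tan(\beta/4).$$
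The energy relation $\Theta'^2=2\lambda^2(\cos\beta-\cos\Theta)$ becomes
$$\lambda\,ds=G\,dv,\qquad G=\frac{1+\tau_0^2}{\sqrt{1-\tau_0^2\xi^2}} .$$
Consider a point where $(\xi,v)=(\tau,\ell)$ with $\tau\le2$, and put $g=4/(1+\tau^2)$. Define remainders $R_j(\tau,\ell)$ by

$$\begin{aligned}
\lambda s&=\int_0^\ell G\,dv=\ell+R_1,\\
\lambda(s-\hat x)&=\int_0^\ell\frac{8\xi^2}{(1+\xi^2)^2}\,G\,dv=\tau^2(g+R_2),\\
\lambda\hat y=\Theta'/\lambda&=\frac{g\tau\tanh\ell}{G|_{v=\ell}}=\tau(g+R_3).
\end{aligned} \tag{10}$$

Here $\tau_0=\tau/\cosh\ell$ and $\xi=\tau\cosh v/\cosh\ell$.

Now let $\tau$ range over a small complex neighborhood of $[0,2]$, and let $\ell$ be large with $|\arg\ell|<\pi/4$. Put $v=\ell-t$, and integrate in $t$ from $0$ to $\operatorname{Re}\ell$ and then vertically to $\ell$. On this path,
$$\xi/\tau=e^{-t}+O(e^{-\operatorname{Re}\ell}),\qquad G=1+O(e^{-2\operatorname{Re}\ell}),$$
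and $1+\xi^2$ stays away from zero. Also
$$\int_0^\infty\frac{8e^{-2t}}{(1+\tau^2e^{-2t})^2}\,dt=g .$$
Hence the $R_j$ are holomorphic and of size $O(|\ell|e^{-\operatorname{Re}\ell})$.

Put $z=1/\ell$. Cauchy's estimates on discs of radius $z/2$ about small $z>0$ give, for each remainder $R$,
$$|\partial_\tau^i\partial_z^jR|\le A^{i+j+1}\,i!\,j!\,z^{-j}e^{-1/(2z)} .$$
Since $z^{-j}e^{-1/(2z)}\le2^jj!$, the remainders, extended by zero to $z\le0$, are $G^2$ functions of $(\tau,z)$.

Fix $b\in(0,1)$ and apply (10) at the point where $\Theta$ first equals $\pi+b$. There $\tau<2$ is fixed, and $\ell\to\infty$ because $\tau_0\to0$. So $\lambda Y=-\ell\sin b+O(1)<0$ eventually, and this point lies beyond $s=1$. Therefore (10) applies at $s=1$, where $\limsup\tau\le1$. Since $G\to1$ uniformly and $\lambda\to\infty$, also $\ell\to\infty$ at $s=1$. Along a subsequence, $(\tau,z)$ thus converges to a point of $[0,1]\times\{0\}$.

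At $s=1$ we have $\lambda=(1+zR_1)/z$. Hence
$$\hat x=1-z\tau^2g_1,\qquad\hat y=z\tau g_2,\qquad C=\tau g_3/z,$$
where the $g_j$ are $G^2$ and equal $g$ at $z=0$. Using $X=\hat x\cos\Theta+\hat y\sin\Theta$ and $\Theta=4\arctan\tau$, we obtain
$$Z=z\tau^2Z_1,\qquad B=\tau^2B_1,$$
with $Z_1,B_1\in G^2$, $Z_1|_{z=0}=g$ and $B_1|_{z=0}=g^2/2$. Thus $c=g_3Z_1B_1^{-3/2}$ is $G^2$, and

$$c|_{z=0}=\frac{1+\tau^2}{\sqrt2}. \tag{11}$$

For $0<\tau\le1$ and $z=0$, we have $(X,Y)=(\cos\Theta,\sin\Theta)$ and $\partial_zZ\ne0$. So $(X,Y)$ has nonzero Jacobian with respect to $(\tau,z)$. Near $(\tau,z)=(0,0)$, (9) gives
$$\chi=2\arcsin\big(\tau\sqrt{B_1/2}\big),\qquad\zeta=\Big(1-\frac{2zZ_1}{B_1(2-B)}\Big)^{1/2},$$
and this map also has nonzero Jacobian. Finally, $\Pi(\tau,0)$ is the point $(\chi,\zeta)=(4\arctan\tau,1)$. So $\Pi$ maps the limits of Type III injectively into the side $\zeta=1$.

*Conclusion.* The three types have disjoint images in $K$, and $\Pi$ is injective on each. Fix a point of $K$. For every sequence of states tending to it, all subsequential limits of the parameters therefore have the same type and the same value. Hence all nearby states have parameters near this one limit.

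Composing with the local inverse of $\Pi$ shows that $c$ agrees near the given point with a $G^2$ function. At points of Type I the inverse is analytic, which gives the analyticity of $W$ and $C$. Since $(X,Y)$ is analytic in $(\chi,\zeta)$ and $\mathcal R$ is compact, $c$ is $G^2$ on $\mathcal R$. Equation (11) gives the formula for $c(\chi,1)$.

If $Y(1)=0$, then $C=m(1)=Xm'(1)$, and $m'(1)<0$ by (P2). So $c(\chi,0)/\cos\chi=m'(1)/M$ is continuous and negative on $(0,\pi)$. At $\chi=\pi$, (11) gives $c=\sqrt2$. The point $(\chi,\zeta)=(0,0)$ is the image of the Type II limit $\mu=-\omega^2$, where $c$ has the sign of $\psi'(1)=\sin\omega/\omega<0$. The quotient is therefore negative at both endpoints as well. ∎

## Appendix B: Proofs for Section 4

**Proof of Lemma 4.** Put $Z=(s^2-r^2)/2\ge0$. By (1),
$$Z'=s-X\in[0,2s],\qquad Z''=uY,\qquad Y^2\le s^2-X^2\le2sZ' .$$
For $b>0$, define
$$\Phi_b=\frac{Z'^2}{s(Z+b)},\qquad M_b=\frac{Z'^{3/2}}{\sqrt s\,(Z+b)} .$$
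Then $\Phi_b(0+)=0$, and
$$\Phi_b'=\frac{2Z'Z''}{s(Z+b)}-M_b^2-\frac{\Phi_b}s\le2\sqrt2\,M_b|u|-M_b^2 .$$
Integration gives
$$\Phi_b(L)+\|M_b\|_2^2\le2\sqrt2\,\|M_b\|_2\|u\|_2 .$$
Hence $\|M_b\|_2^2\le8\|u\|_2^2$ and $\Phi_b(L)\le2\|u\|_2^2$. As $b\downarrow0$, $M_b$ increases to $M$, which proves the first claim. Applying the second bound to an optimal trajectory, for which $\|u\|_2^2=2W$, proves (6). ∎

**Proof of Theorem 4.** In forward time,
$$\dot X=-1+uY,\qquad\dot Y=-uX,\qquad\dot s=-1 .$$
By Theorem 3, $W$ is smooth. At a fixed state with $Y>0$, the expression $\frac12u^2+\dot W$ is a quadratic in $u$ with leading coefficient $\frac12$. By Bellman's principle it is nonnegative and vanishes at $u=C$. Therefore

$$\tfrac12u^2+\dot W=\tfrac12(u-C)^2 . \tag{12}$$

By continuity, this also holds at $Y=0$. Equation (12) is the classical identity behind the gain margin of optimal feedback [18].

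Let $[0,t_1)$ be the interval on which $r<s$. The control is locally bounded there. For $t<t_1$, follow the given flight up to time $t$ and then continue optimally. This trajectory is admissible, with finite cost
$$J_t=\frac12\int_0^tu^2+W(t).$$
Using (12), and applying Lemma 4 to this trajectory, we obtain
$$J_t=J^*+\frac12\int_0^t(u-C)^2\le J^*+\frac{\varepsilon^2}2\int_0^tM^2\le J^*+8\varepsilon^2J_t .$$
So both $\frac12\int_0^tu^2$ and $W(t)$ are at most $J^*/(1-8\varepsilon^2)$. In particular, the state has a limit at $t_1$.

If $t_1=t_f$, then $r<s\to0$, and the proof is complete. If $t_1<t_f$, then $r=s$ at $t_1$. Since $W$ is bounded, (6) gives $X=s$ there. The interceptor thus points at the target, with range equal to the time-to-go. Straight flight reaches the target at $t_f$ at no further cost. ∎

**Proof of Theorem 5.**

*Approximation.* Map $\mathcal R$ affinely onto $[-1,1]^2$ and substitute a cosine for each variable. By Theorem 3, $c$ becomes a periodic $G^2$ function. Integrating by parts $j$ times bounds its Fourier coefficient of index $\mathbf i\ne0$ by $A^{j+1}(j!)^2|\mathbf i|^{-j}$. Taking $j$ to be a small multiple of $|\mathbf i|^{1/2}$ gives a bound $O(e^{-b\sqrt{|\mathbf i|}})$ with $b>0$.

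Up to fixed factors, these are the Chebyshev coefficients of $c$. The Chebyshev polynomial of degree $i$ has derivative at most $i^2$ in absolute value on $[-1,1]$. Truncating at degree $d$ in each variable therefore gives a $C^1(\mathcal R)$ error of $O(e^{-b\sqrt d/2})$.

We convert this polynomial into a network by the device of Mhaskar [19]. Choose $b_0$ at which no derivative of $\tanh$, of any order $\ge0$, vanishes. Then
$$\chi^i\zeta^j=\frac{\partial_{b_1}^i\partial_{b_2}^j\tanh(b_0+b_1\chi+b_2\zeta)\big|_{b_1=b_2=0}}{\tanh^{(i+j)}(b_0)} .$$
For $i,j\le d$, replace the derivatives by forward differences on the common grid $\{0,h,\dots,dh\}^2$. These converge in $C^1(\mathcal R)$ as $h\to0$. So $(d+1)^2$ neurons approximate the polynomial as closely as desired.

Theorem 3 gives $c(\pi/2,0)=0$. After adjusting the output bias, we obtain, for each small $\varepsilon$, a network with $O(\log^4(1/\varepsilon))$ neurons such that

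$$\|\mathcal N-c\|_{C^1(\mathcal R)}\le\varepsilon,\qquad\mathcal N(\pi/2,0)=0. \tag{13}$$

The polynomial can be adjusted in the same way, and the rest of the proof applies to either.

*The closed loop.* By (13),
$$|\mathcal N(\chi,0)-c(\chi,0)|\le\varepsilon\,|\chi-\pi/2|\le\frac\pi2\,\varepsilon\,|\cos\chi| .$$
By Theorem 3, there is $\varepsilon_0>0$ such that $\mathcal N(\chi,0)/\cos\chi$ is bounded above by a negative constant whenever $\varepsilon\le\varepsilon_0$.

The feedback $M\mathcal N$ is analytic on the whole region $r<s$, including negative $Y$. The closed-loop solution is therefore unique. Since $s-r$ is nonincreasing, the solution continues until $s-r$ tends to zero.

Suppose that $Y(t_0)=0$ while $r<s$. If $X(t_0)\ne0$, then $\dot Y=-uX>0$ at $t_0$. If $X(t_0)=0$, then $u(t_0)=0$. Writing $\Delta=t-t_0$, we obtain in turn
$$u=O(\Delta),\qquad X=-\Delta+O(\Delta^2),\qquad Y=O(\Delta^3),\qquad u=-bX+O(\Delta^2)$$
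for some $b>0$. Hence $\dot Y=b\Delta^2+O(\Delta^3)$.

In both cases $Y$ increases strictly through the zero. Since $Y\ge0$ initially, it follows that $Y>0$ at all later times while $r<s$. In particular, $r>0$ at those times. During a final straight segment, $r=s>0$ until $t_f$.

Finally, (13) gives $|u-C|\le\varepsilon M$. Take $\varepsilon=\min\{\varepsilon_0,\sqrt\delta/4\}$. Theorem 4 gives impact at $t_f$ and
$$J\le\frac{J^*}{1-\delta/2}\le(1+\delta)J^* .$$
The number of neurons is $O(\log^4(1/\delta))$. ∎
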